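\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\Rad}{\mathrm{Rad}}
\DeclareMathOperator{\sgn}{sign}

\title{A Complexity Dichotomy for Revenue Functions in\\ Comparison-Based Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In comparison-based hierarchical clustering, a dendrogram is fitted to statements of the form \emph{$i$ is closer to $j$ than to $k$}. One can score a dendrogram by giving each statement a reward that depends on the sizes of the clusters in which $i$ meets $j$ and $k$. The number of satisfied triplets, used in phylogenetics, is such a score, and so is the revenue of Mandal, Perrot and Ghoshdastidar. Which of these scores can be optimised efficiently?

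We answer this question for every bounded, monotone, antisymmetric reward that is continuous off the diagonal, under standard complexity assumptions. If the reward has the form $f(y)-f(x)$, then the best approximation ratio on $n$ objects is $(\log n)^{1\pm o(1)}$, and $O(n)$ random queries suffice to learn a near-optimal dendrogram in polynomial time. For every other reward, the ratio $2^{(\log n)^{1-\eta}}$ is out of reach, and efficient learning takes $n^{3/2\pm o(1)}$ queries. It follows that, among analytic or scale-free rewards, the revenue of Mandal et al.\ is the only one that is both tractable and maximised by every latent hierarchy. We also show that this revenue has no polynomial-time approximation scheme, even on noiseless triplets, and that average linkage has approximation ratio $\Theta(n)$ for it.
\end{abstract}

\section{Introduction}

People find it easier to say which of two objects resembles a third than to put a number on a resemblance. Data from crowdsourcing therefore often consist of \emph{triplet comparisons}, and related data arise in phylogenetics. A basic task is to organise the objects into a hierarchy using such data alone \citep{aho,ek,gpl}.

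To treat this task as an optimisation problem, one has to choose an objective. The classical choice counts the comparisons that the tree satisfies. \citet{mpg} proposed instead to reward the comparison ``$i$ is closer to $j$ than to $k$'' with the difference between the sizes of the smallest clusters containing $i,k$ and $i,j$. They proved that the resulting \emph{triplet revenue} is a signed form of the objective of \citet{dasgupta}, and that a latent hierarchy maximises it when all its triplets are observed. They conjectured that it has a polynomial-time approximation scheme (PTAS), and asked whether average linkage has any approximation guarantee.

\paragraph{Motivation for this work and our contributions.}
These two objectives belong to a large family. If $x$ and $y$ are the relative sizes of the two clusters, they use the rewards $\sgn(y-x)$ and $y-x$. One could equally use $\tanh(y-x)$, $(y-x)/(y+x)$ or $\sqrt y-\sqrt x$. We show that one algebraic property decides which of these lead to a tractable problem. Call a reward \emph{additive} if it can be written as $f(y)-f(x)$.

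\begin{center}
\begin{tabular}{lcc}
\toprule
Reward & Best approximation ratio & Queries for efficient learning\\
\midrule
Additive & $(\log n)^{1\pm o(1)}$ & $O(n)$\\
Any other & worse than $2^{(\log n)^{1-\eta}}$ for every $\eta>0$ & $n^{3/2\pm o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:dich} establishes the first column, assuming that NP has no randomised quasi-polynomial time algorithms. Both lower bounds hold for noiseless comparisons. In particular, the triplet revenue has no PTAS on general sets of triplets, even when they all agree with a known hierarchy.

Section~\ref{sec:learn} establishes the second column, for uniformly random queries with arbitrary answer probabilities. The lower bound uses the noisy 3XOR hypothesis. We then show that, among analytic or scale-free rewards, $y-x$ is up to scale the only additive reward that recovers latent hierarchies. Within this class, asking for both recovery and tractability forces the revenue of \citet{mpg}.

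Section~\ref{sec:alg} describes the approximation algorithm and determines the worst-case ratio of average linkage. Full proofs are in the appendix.

\section{Related Work}

Objectives for hierarchical clustering are best understood when pairwise similarities are given. Dasgupta's cost can be approximated within $O(\sqrt{\log n})$ \citep{cc,ckmm}. The complementary revenue can be approximated within a constant \citep{mw}, and it has an approximation scheme on dense instances \citep{vainstein}. These guarantees need non-negative similarities, whereas the similarities behind the triplet revenue sum to zero. \citet{ckmm} characterise the similarity-based objectives that recover a latent tree. Our classification concerns comparisons, and its main criterion is computational.

For comparisons, most work is about the counting objective. A tree satisfying all triplets can be found when one exists \citep{aho}. Under the Unique Games Conjecture, one cannot in general beat a random tree by a constant fraction of the triplets \citep{cm}. A linear number of examples suffices for learning if running time is ignored \citep{avdiukhin}. The same number suffices in polynomial time for random quartets from a latent tree with uniform noise \citep{acl1}. Closest to our second column is the work of \citet{acl2}, who strongly refute random triplet instances with $O(n^{3/2}\log^3 n)$ constraints. We consider learning rather than refutation, and all rewards at once.

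The rewards studied here give a random tree the value zero, so our ratios measure the \emph{advantage over a random solution} of \citet{hv}. This advantage can be approximated within $O(\log n)$ for flat correlation clustering \citep{cw} and for ranking from pairwise comparisons \citep{cmm}. We show that additive rewards behave in the same way, and that the counting objective for trees does not.

Several tools are borrowed. The bound on a partition by a random cut is from \citet{cw}, and doubling variables into literals is a standard device in this area \citep[see][]{abhks}. The decomposition of a tree into levels appears in \citet{cc}. Approximation by trees of constant size goes back to \citet{jkl} and is also used by \citet{vainstein} and \citet{cm}. Learning bounds at $n^{3/2}$ samples through random constraint satisfaction follow \citet{dls} and \citet{bm}.

\section{Preliminaries}

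A hierarchy $H$ is a rooted binary tree with leaf set $[n]$. We identify a node with the set of leaves below it. Let $i\vee j$ be the smallest node containing $i$ and $j$, let $|H(i\vee j)|$ be its size, and put $u_H(i,j)=|H(i\vee j)|/n$. For distinct $i,j,k$, the tree \emph{displays} the rooted triple $ij|k$ if $u_H(i,j)<u_H(i,k)$. It displays exactly one of $ij|k$, $ik|j$ and $jk|i$. The \emph{caterpillar} of an ordering is the hierarchy whose internal nodes are the prefixes of length at least two.

For a symmetric matrix $s$ with zero diagonal and $B\subseteq[n]$, write
\[
s(B)=\sum_{\{i,j\}\subseteq B}s_{ij},\quad \|s\|_1=\sum_{i<j}|s_{ij}|,\quad Q_s(x)=\sum_{i<j}s_{ij}x_ix_j,\quad \QP(s)=\max_{x\in\{\pm1\}^n}Q_s(x).
\]
By multilinearity, the maximum is the same over $[-1,1]^n$. The symmetric matrix $e_{ij}$ is the indicator of the pair $\{i,j\}$.

\subsection{The Triplet Revenue}

A triplet $(i,j,k)$ of distinct objects states that $i$ is more similar to $j$ than to $k$. For a set $\T$ of $m$ triplets, \citet{mpg} define
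\[
Trev(H,\T)=\sum_{(i,j,k)\in\T}\big(|H(i\vee k)|-|H(i\vee j)|\big)=-\sum_{i<j}s_{ij}|H(i\vee j)|.
\]
Here $s=\sum_{(i,j,k)\in\T}(e_{ij}-e_{ik})$ is the AddS3 similarity of \citet{peg}. It satisfies $s([n])=0$ and $\|s\|_1\le 2m$.

For a hierarchy $H_0$, let $\T_0$ contain $(i,j,k)$ and $(j,i,k)$ for every $ij|k$ that $H_0$ displays. \citet{mpg} show that $H_0$ maximises $Trev(\cdot,\T_0)$, that the maximum is $\Omega(n^4)$, and that the AddS3 similarity of $\T_0$ is
\begin{equation}\label{eq:s0}
s_{ij}=2n+2-3|H_0(i\vee j)|.
\end{equation}

\subsection{Results from Optimisation and Complexity}

Algorithms may be randomised. \emph{Quasi-NP-hard} means NP-hard under quasi-polynomial time reductions. We use the following published results.

\begin{fact}[\citealp{cw}]\label{f:cw}
For $s\ne0$ we have $\QP(s)\ge\|s\|_1/n$. One can find in polynomial time, with high probability, a sign vector $x$ with $Q_s(x)\ge \QP(s)/O(\log(2\|s\|_1/\QP(s)))$.
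\end{fact}

\begin{fact}[\citealp{mz}, Theorem 1.4]\label{f:mz}
For every $\eta>0$, it is quasi-NP-hard to approximate $\QP(A)$ for $N\times N$ matrices $A$ within a factor $(\log N)^{1-\eta}$.
\end{fact}

For a system of equations $x_px_qx_r=\pm1$, each in three of $N$ sign variables, let $P(x)$ be the fraction of satisfied equations minus the fraction of violated ones.

\begin{fact}[\citealp{hv}; \citealp{hklt}]\label{f:lin}
For every $\eta>0$, it is quasi-NP-hard to approximate $\max P$ within $2^{(\log N)^{1-\eta}}$. For every $c>0$, no polynomial-time algorithm distinguishes $\max P\ge\frac12$ from $\max P\le(\log N)^{-c}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{fact}

\begin{fact}[\citealp{akk}; \citealp{ms}]\label{f:dense}
Fix $\kappa$, $\Lambda$ and $\epsilon>0$. Given functions $F_{ijk}:[\kappa]^3\to[-\Lambda,\Lambda]$, one can maximise $n^{-3}\sum_{i,j,k}F_{ijk}(\sigma_i,\sigma_j,\sigma_k)$ over $\sigma\in[\kappa]^n$ up to an additive $\epsilon$, in polynomial time and with high probability.
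\end{fact}

For a set $\K$ of $n\times n\times n$ tensors, let $\Rad_m(\K)=\E\sup_{Z\in\K}\frac1m\sum_{t\le m}\sigma_tZ_{i_tj_tk_t}$, where the signs $\sigma_t$ and the positions are independent and uniform.

\begin{fact}[\citealp{bm}]\label{f:bm}
There is a centrally symmetric convex set $\K$, given by a semidefinite program of polynomial size, that contains $x\otimes y\otimes z$ for all sign vectors $x,y,z$ and satisfies $\Rad_m(\K)\le(\log n)^{O(1)}\sqrt{n^{3/2}/m}$ for $n^{3/2}\le m\le n^2$.
\end{fact}

One lower bound uses a standard average-case assumption \citep{feige,alekhnovich}.

\paragraph{Noisy 3XOR hypothesis.}
Consider $N^{3/2-\eta}$ independent samples $(p,q,r,y)$, where $\eta>0$ is fixed and $(p,q,r)$ is uniform in $[N]^3$. In the null case, $y$ is a uniform sign. In the planted case, $y$ is $\xi_p\xi_q\xi_r$ flipped with probability $\frac14$, for a hidden uniform $\xi\in\{\pm1\}^N$. The hypothesis is that no polynomial-time algorithm distinguishes the two cases with constant advantage.

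\section{A Dichotomy for Comparison-based Revenues}\label{sec:dich}

A \emph{reward} is a function $\phi:(0,1]^2\to[-1,1]$, not identically zero, with three properties.
\begin{enumerate}
\item $\phi(x,y)=-\phi(y,x)$, so that opposite answers to the same question cancel.
\item $\phi(x,y)$ is non-decreasing in $y$, so that merging the less similar pair later never hurts.
\item $\phi$ is continuous wherever $x\ne y$, and can be evaluated at rational points to any precision in polynomial time.
\end{enumerate}
The revenue defined by $\phi$ is
\[
R_\phi(H,\T)=\sum_{(i,j,k)\in\T}\phi\big(u_H(i,j),u_H(i,k)\big),\qquad \OPT=\max_HR_\phi(H,\T).
\]
The reward is \emph{additive} if $\phi(x,y)=f(y)-f(x)$ for some $f$. Throughout, $\phi$ is fixed, constants may depend on it, and $n$ is large enough.

For $\phi(x,y)=y-x$ we get $Trev/n$. For $\phi(x,y)=\sgn(y-x)$, the pair of triplets $(i,j,k),(j,i,k)$ earns $2$ if $H$ displays $ij|k$ and $-1$ otherwise. This is the counting objective, centred at the value of a random tree.

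\begin{theorem}\label{thm:main}
Let $\phi$ be a reward and let $\eta>0$.
\begin{enumerate}
\item[(a)] Suppose that $\phi$ is additive. A polynomial-time algorithm, the same for all additive rewards, maximises $R_\phi$ within a factor $O(\log n)$, and within $O(\log(2/\gamma))$ when $\OPT\ge\gamma m$. The factor $(\log n)^{1-\eta}$ is quasi-NP-hard to achieve, even if $\T$ consists of pairs $(i,j,k),(j,i,k)\in\T_0$ for a given hierarchy $H_0$.
\item[(b)] Suppose that $\phi$ is not additive. The factor $2^{(\log n)^{1-\eta}}$ is quasi-NP-hard to achieve. There is also a constant $\gamma>0$ such that no polynomial-time algorithm achieves a polylogarithmic factor on instances with $\OPT\ge\gamma m$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both statements hold even if all triplets agree with one similarity function.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea (details in Appendices~\ref{app:add} and~\ref{app:non})]
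For an additive reward, $\OPT$ is within a constant factor of $\QP(s)$. For the lower bound we have to produce arbitrary signed similarities from correct triplets only. We construct a family of correct triplets whose similarity is almost zero. Adding many copies of this family turns negative multiplicities into positive ones and hardly changes the objective.

A non-additive reward has four points at which $\phi(x,y)-\phi(x,y')-\phi(x',y)+\phi(x',y')\ne0$. Placing groups of objects at these four heights lets a tree evaluate an arbitrary cubic form. Conversely, the rewards of any tree form an $O(\log^3n)$ multiple of an average of bounded rank-one tensors. So no tree does much better than the maximum of the cubic form.
\end{proof}

\paragraph{Quadruplet comparisons.}
Theorem~\ref{thm:main} also holds when a quadruplet $(i,j,k,l)$ earns $\phi(u_H(i,j),u_H(k,l))$. Triplets are special quadruplets, and the algorithm only needs a matrix $s=\sum(e_{ij}-e_{kl})$ with sum zero.

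\paragraph{Connection with triplet consistency.}
The proof of (b) applies to the usual formulation in phylogenetics. It separates trees from rankings, where the factor $O(\log n)$ is achievable \citep{cmm}.

\begin{corollary}\label{cor:rtc}
Given $m$ rooted triples, it is quasi-NP-hard to maximise the number of displayed triples minus $m/3$ within a factor $2^{(\log n)^{1-\eta}}$, for every $\eta>0$.
\end{corollary}

\section{Learning a Hierarchy from Passive Triplets}\label{sec:learn}

The same dividing line appears when the queries are random. A learner receives $m$ independent uniform queries $(i,j,k)\in[n]^3$, each with an answer $y\in\{\pm1\}$. The answer $+1$ stands for $(i,j,k)$ and $-1$ for $(i,k,j)$. The means $\beta_{ijk}=\E[y\mid i,j,k]$ are arbitrary, except that $\beta_{ikj}=-\beta_{ijk}$ and $\beta_{ijk}=0$ when two indices coincide. The expected reward of $H$ is
\[
\bar R_\beta(H)=n^{-3}\sum_{i,j,k}\beta_{ijk}\,\phi\big(u_H(i,j),u_H(i,k)\big).
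\]
An \emph{$\epsilon$-learner} returns, for every $\beta$ and with probability at least $\frac23$, a hierarchy within an additive $\epsilon$ of $\max_H\bar R_\beta(H)$. There are $2^{O(n\log n)}$ hierarchies, so exhaustive search needs only $O(n\log n/\epsilon^2)$ queries, whatever the reward.

\begin{theorem}\label{thm:learn}
Let $\phi$ be a reward.
\begin{enumerate}
\item[(a)] If $\phi$ is additive, then for every fixed $\epsilon>0$ there is a polynomial-time $\epsilon$-learner with $O(n/\epsilon^2)$ queries.
\item[(b)] If $\phi$ is not additive, then for every fixed $\epsilon>0$ there is a polynomial-time $\epsilon$-learner with $n^{3/2}(\log n)^{O(1)}/\epsilon^2$ queries. Under the noisy 3XOR hypothesis, there is an $\epsilon>0$ for which no polynomial-time $\epsilon$-learner uses $n^{3/2-\eta}$ queries, for any $\eta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea (details in Appendix~\ref{app:learn})]
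We fit a bounded tensor to the answers, in an efficiently computable norm that controls the revenue of every tree. We then solve the resulting dense problem by searching over trees of constant size. A matrix norm suffices for additive rewards, and Fact~\ref{f:bm} handles the others. For the lower bound, the four heights from Theorem~\ref{thm:main}(b) turn a planted 3XOR assignment into a good hierarchy.
\end{proof}

Suppose that the answers come from a latent $H_0$ and are flipped with a fixed probability $\delta<\frac12$, with ties answered at random. For the linear reward, $\bar R_\beta(H)=2(1-2\delta)n^{-4}\,Trev(H,\T_0)$, whose maximum is $\Omega(1)$. Part (a) is then a multiplicative approximation scheme. Thus the PTAS expected by \citet{mpg} exists under uniform sampling, although it does not exist for arbitrary subsets of $\T_0$.

\subsection{Which Tractable Revenues Recover a Latent Hierarchy?}

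Call $\phi$ \emph{consistent} if every hierarchy $H_0$, on any number of objects, maximises $R_\phi(\cdot,\T_0)$. Call $\phi$ \emph{regular} if it is real-analytic on $\{0<x<y<1\}$, or if it is scale-free, meaning that $\phi(\lambda x,\lambda y)=\lambda^\alpha\phi(x,y)$ for some $\alpha$ and all $\lambda\in(0,1]$. All the examples in the introduction are regular.

\begin{theorem}\label{thm:unique}
A regular reward is additive and consistent if and only if it is a positive multiple of $y-x$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the triplet revenue is up to scale the only regular consistent revenue with a polynomial-time polylogarithmic approximation. Under the noisy 3XOR hypothesis, it is also the only one that can be learned efficiently from $n^{1+o(1)}$ queries.
\end{theorem}

\begin{proof}[Proof idea (details in Appendix~\ref{app:unique})]
We compare $H_0$ with the tree obtained by one rotation at a cluster of size $\theta n$. This gives an inequality between $f'(\theta)$ and the slopes of the chords of $f$ that end at $\theta$. By \eqref{eq:s0}, the inequality changes direction at $\theta=\frac23$. So all chords ending there have the same slope.
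\end{proof}

Both requirements are needed. The reward $\sgn(y-x)$ is regular and consistent, and $\sqrt y-\sqrt x$ is regular and tractable.

\section{Algorithms for Additive Revenues}\label{sec:alg}

The following procedure achieves Theorem~\ref{thm:main}(a). To \emph{peel} a set $Y$, repeatedly remove the element $v$ that maximises $s(Y\setminus\{v\})$, and form the caterpillar whose internal nodes are the successive sets.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lp{0.78\linewidth}}
\hline
\multicolumn{2}{l}{\textbf{Cut-and-Peel}}\\
\textbf{Given.} & Comparisons with similarity $s\neq0$. (If $s=0$, every tree is optimal.)\\
\textbf{Step 1.} & Compute $x$ by Fact~\ref{f:cw}. Let $B$ be the side of this cut with the larger value $s(B)$, and let $X$ be the other side.\\
\textbf{Step 2.} & While $s(X)<0$, remove from $X$ the element $v$ that maximises $s(B\cup X\setminus\{v\})$.\\
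\textbf{Step 3.} & Peel $B$ and $X$, and join the two caterpillars.\\
\textbf{Output.} & This tree, with the elements removed in Step 2 added on top one at a time, in reverse order of removal.\\
\hline
\end{tabular}
\end{center}

\citet{mpg} use AddS3-AL, which repeatedly merges the two clusters with the largest average AddS3 similarity. They note that its revenue is non-negative. We determine its ratio.

\begin{theorem}\label{thm:al}
AddS3-AL returns a hierarchy with at least a $1/(6n)$ fraction of the optimal triplet revenue. It can be limited to an $O(1/n)$ fraction, even when it receives all triplets of a similarity function.
\end{theorem}

\begin{proof}[Proof idea (details in Appendix~\ref{app:al})]
We charge each positive similarity to the first merge that involves one of its two objects. In the bad example, two large clusters are linked by a heavy matching, and merging the matching first erases the clusters.
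\end{proof}

\section{Conclusion}

Additivity separates the tractable rewards from the intractable ones, both in the worst case and under random sampling. Among regular rewards, consistency then leaves only the triplet revenue. Three questions remain. (i) What is the exact approximation threshold for non-additive rewards? (ii) Which additive rewards are consistent without regularity? Our proof shows that $f$ must be affine on $(0,\frac23]$ if it is continuously differentiable. (iii) Can the factor $O(\log n)$ be achieved in time nearly linear in the number of triplets?

\appendix

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:add}

Let $\phi(x,y)=f(y)-f(x)$. Then $f$ is continuous, non-decreasing and non-constant, and its total increase is at most $1$. We need three lemmas.

\begin{lemma}\label{lem:equiv}
Let $s$ be the AddS3 similarity of $\T$. Then $\OPT\le\QP(s)$. For any sign vector $x$ with $Q_s(x)>0$, Cut-and-Peel started from $x$ has revenue $\Omega(Q_s(x))$. In particular, $\OPT=\Theta(\QP(s))$.
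\end{lemma}

\begin{proof}
Let $V_\ell(H)$ be the sum of $s_{ij}$ over the pairs with $|H(i\vee j)|\le\ell$. Since $s([n])=0$,
\begin{equation}\label{eq:levels}
R_\phi(H,\T)=\sum_{i<j}s_{ij}\big(f(1)-f(u_H(i,j))\big)=\sum_{\ell=1}^{n-1}\Big(f\big(\tfrac{\ell+1}n\big)-f\big(\tfrac\ell n\big)\Big)V_\ell(H).
\end{equation}
Give each maximal node of size at most $\ell$ an independent uniform sign, shared by its leaves. The expectation of $Q_s$ is $V_\ell(H)$. So $V_\ell(H)\le\QP(s)$, and $\OPT\le\QP(s)$.

Now consider the algorithm. As $s([n])=0$, we have $Q_s(x)=2s(B)+2s([n]\setminus B)$. Hence $s(B)\ge Q_s(x)/4>0$ and $2\le b:=|B|<n$. Put $G(X)=s(B)-s(B\cup X)$, which initially equals $s(B)$. If $|X|=t$, the average of $G(X\setminus\{v\})$ over $v\in X$ is
\[
(1-1/t)\,G(X)+s(X)/t .
\]
During Step 2 the last term is negative. By induction, every set $X$ that occurs satisfies $G(X)\le\frac{|X|}{n-b}s(B)$. The final set $X^*$ is non-empty and has $s(X^*)\ge0$.

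The average of $s(Y\setminus\{v\})$ over $v\in Y$ is $(1-2/|Y|)s(Y)$. So when $Y$ is peeled, the set of size $\ell\ge 2$ has value at least $\frac{\ell(\ell-1)}{|Y|(|Y|-1)}s(Y)$. In particular, all nodes inside $X^*$ have non-negative value. For the output $H$ we obtain
\[
V_\ell(H)\ge s(B)\cdot
\begin{cases}
\ell(\ell-1)/(b(b-1)) & \text{if } \ell\le b,\\
1 & \text{if } b<\ell<b+|X^*|,\\
(n-\ell)/(n-b) & \text{if } \ell\ge b+|X^*|.
\end{cases}
\]
In all cases $V_\ell(H)\ge\min\{\ell(\ell-1)/n^2,\,1-\ell/n\}\,s(B)\ge0$. Fix $0<\theta_1<\theta_2<1$ with $f(\theta_1)<f(\theta_2)$. The levels $\lfloor\theta_1n\rfloor\le\ell<\lceil\theta_2n\rceil$ contribute at least $(f(\theta_2)-f(\theta_1))\min\{\theta_1^2/2,1-\theta_2\}\,s(B)$ to \eqref{eq:levels}.
\end{proof}

We regard a rooted triple $ij|k$ as the pair of triplets $(i,j,k),(j,i,k)$. Its similarity is $2e_{ij}-e_{ik}-e_{jk}$, and we extend this linearly to weighted families. A caterpillar displays $ij|k$ exactly when $k$ comes last. The next lemma gives a large family of displayed triples whose similarities nearly cancel.

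\begin{lemma}\label{lem:null}
Let $v_1,\dots,v_{2\ell}$ be distinct objects, $\ell\ge3$, and $h=\lceil\log_2\ell\rceil$. Give $v_tv_{t+d}|v_{t+d+1}$ the weight $2^{1-d}$ for $1\le t\le\ell$ and $1\le d\le h$. The similarity $s$ of this family has $\|s\|_1\le12$.
\end{lemma}

\begin{proof}
Write $e_{t,t'}$ for $e_{v_tv_{t'}}$. For fixed $t$, the sum $\sum_d2^{1-d}(2e_{t,t+d}-e_{t,t+d+1})$ telescopes to $2e_{t,t+1}-2^{1-h}e_{t,t+h+1}$. Since $\sum_d2^{1-d}=2-2^{1-h}$, the triples starting at $t$ contribute
\[
\sum_{d=1}^h2^{1-d}(e_{t,t+1}-e_{t+d,t+d+1})+2^{1-h}(e_{t,t+1}-e_{t,t+h+1}).
\]
After summing over $t$, the $d$-th bracket leaves at most $2d$ terms. So $\|s\|_1\le\sum_d2^{1-d}\cdot2d+2^{1-h}\cdot2\ell\le8+4$.
\end{proof}

The last lemma replaces weights by copies of objects, using pairwise independent sampling \citep{cg}. For a prime $M$, let $\Omega=\F_M^2\times(\F_M\setminus\{0\})^2$. For $\omega=(b,c,b',c')\in\Omega$ and $t\in\F_M$, put $\omega_1(t)=b+tb'$ and $\omega_2(t)=c+tc'$. Both maps are injective in $t$. A bar denotes the mean of a vector.

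\begin{lemma}\label{lem:sampler}
For $T\subseteq\F_M$, $x\in[-1,1]^\Omega$ and $y,z\in[-1,1]^{\F_M}$,
\[
\Big|\frac1{|\Omega|}\sum_{\omega\in\Omega}\sum_{t\in T}x_\omega\, y_{\omega_1(t)}\,z_{\omega_2(t)}-|T|\,\bar x\bar y\bar z\Big|\le2\sqrt{|T|}.
\]
\end{lemma}

\begin{proof}
For $\omega$ uniform in $\F_M^4$, the points $(\omega_1(t),\omega_2(t))$ are uniform and pairwise independent. So $\sum_{t\in T}(y_{\omega_1(t)}z_{\omega_2(t)}-\bar y\bar z)$ has second moment at most $|T|$. Since $|\Omega|\ge M^4/4$, its second moment on $\Omega$ is at most $4|T|$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The guarantees follow from Fact~\ref{f:cw} and Lemma~\ref{lem:equiv}, because $\|s\|_1/\QP(s)$ is at most $n$, and at most $2/\gamma$ when $\OPT\ge\gamma m$.

For hardness, let $A\ne0$ be an instance of Fact~\ref{f:mz}. Scale it so that $\max|A_{pq}|=N^2$. Then $\QP(A)\ge N^2$, as one sees by fixing two signs and choosing the others at random. Rounding the entries to the nearest integers changes $\QP(A)$ by a factor of at most $2$. So assume that $A$ is integral.

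\emph{A weighted instance.} Let $L=6N^4$. For $t\le2L$, layer $t$ consists of the objects $1_t^+,1_t^-,\dots,N_t^+,N_t^-,o_t$, in this order. List the layers one after another and call the resulting ordered set $U$. For $t\le L$, $p<q$ and signs $a,b$, give $p_t^aq_t^b|o_t$ the possibly negative weight $abA_{pq}$. The terms involving $o_t$ cancel, so the quadratic form of this family is
\[
2\sum_{t\le L}\sum_{p<q}A_{pq}\big(x_{p_t^+}-x_{p_t^-}\big)\big(x_{q_t^+}-x_{q_t^-}\big).
\]
Its maximum is $8L\,\QP(A)$.

For each $p<q$ and $a,b$, add $N^2$ times the family of Lemma~\ref{lem:null}, with $\ell=3L$, on the increasing sequence $p_1^a,q_1^b,o_1,p_2^a,q_2^b,o_2,\dots$ This adds $N^2$ to the weight of each $p_t^aq_t^b|o_t$ with $t\le L$. All weights are now non-negative, and all triples are displayed by the caterpillar of $U$. The similarity has changed by at most $12N^2\cdot4\binom N2\le4L$ in $\|\cdot\|_1$. As $\QP(A)\ge1$, the maximum of the quadratic form now lies between $4L\,\QP(A)$ and $12L\,\QP(A)$. Multiply all weights by $2^{h-1}\le 3L$. This gives integer weights $w_e$, of total $W=N^{O(1)}$, with a similarity $s$ such that $\QP(s)\ge1$.

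\emph{Removing the weights.} Let $D=(16W)^2$ and take a prime $M$ between $DW$ and $2DW$. The new objects are $U\times\Omega$. Let $H_0$ be a caterpillar that lists them in the order of their first components. Let $\pi:\Omega\to\F_M$ be the first coordinate, whose fibres all have size $|\Omega|/M$. For each triple $e=ij|k$, written with $i$ before $j$, fix $T_e\subseteq\F_M$ of size $Dw_e$. Include
\[
(i,\omega)(j,\omega')\,|\,(k,\omega'')\quad\text{whenever}\quad(\pi\omega',\pi\omega'')=(\omega_1(t),\omega_2(t))\text{ for some }t\in T_e.
\]
Such a $t$ is unique. We obtain a set of triples displayed by $H_0$. Let $s'$ be its similarity.

For a sign vector $x$ on $U\times\Omega$, let $\bar x_i$ be its mean over the copies of $i$. Apply Lemma~\ref{lem:sampler} to each term of $2x_ix_j-x_ix_k-x_jx_k$, after averaging over the fibres of $\pi$, with the missing factor equal to $1$. This gives
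\[
\Big|\frac{M^2}{|\Omega|^3}Q_{s'}(x)-D\,Q_s(\bar x)\Big|\le8\sum_e\sqrt{Dw_e}\le8W\sqrt D=\frac D2 .
\]
Every $\bar x$ lies in $[-1,1]^U$, and every sign vector on $U$ arises as some $\bar x$. So $\QP(s')$ is within a factor $2$ of $D|\Omega|^3M^{-2}\QP(s)$.

By Lemma~\ref{lem:equiv}, $\OPT$ is therefore within a constant factor of a known multiple of $\QP(A)$. Since $n=N^{O(1)}$, the revenue of a $(\log n)^{1-\eta}$-approximate tree estimates $\QP(A)$ within $O((\log N)^{1-\eta})$. Fact~\ref{f:mz}, applied with $\eta/2$, completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:rtc}}\label{app:non}

In this section, $\psi:(0,1]^2\to[-1,1]$ is any function that is non-decreasing in its second argument. Let $\Psi^H$ be the tensor with entries $\psi(u_H(i,j),u_H(i,k))$ for $(i,j,k)\in[n]^3$. A \emph{witness} for $\psi$ consists of four distinct rationals $x_+,x_-,y_+,y_-\in(0,1)$ with
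\[
\Delta:=\sum_{b,c\in\{\pm\}}bc\;\psi(x_b,y_c)>0 .
\]

\begin{lemma}\label{lem:witness}
Every non-additive reward has a witness.
\end{lemma}

\begin{proof}
Suppose that $\phi$ has none. Exchanging $x_+$ and $x_-$ negates $\Delta$. So $\Delta=0$ for all distinct rationals in $(0,1)$, and by continuity for all distinct points of $(0,1]$. Let $\chi(x,y,z)=\phi(x,y)+\phi(y,z)+\phi(z,x)$. Then $\Delta=\chi(x_+,y_+,y_-)-\chi(x_-,y_+,y_-)$. As $\chi$ is cyclically symmetric, changing any one coordinate of a triple of distinct points, while keeping them distinct, leaves $\chi$ unchanged. Hence $\chi$ is constant on such triples. A transposition negates $\chi$, so the constant is zero. By antisymmetry, $\chi$ also vanishes when two arguments coincide. Finally, $\chi(1,x,y)=0$ says that $\phi(x,y)=\phi(1,y)-\phi(1,x)$, so $\phi$ is additive.
\end{proof}

Let $p,q,r$ range over three disjoint sets of $N$ variables each. A variable $p$ has two \emph{literals} $p^+$ and $p^-$. A witness allows a tree to multiply three signs.

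\begin{lemma}\label{lem:plant}
If $\psi$ has a witness, there is an integer $C\ge6$ with the following property. Let $n=CN\mu$, and let the literals be represented by disjoint non-empty sets of at most $\mu$ objects each. For every assignment $\xi$ of signs to the variables, there is a hierarchy $H$ for which $\Psi^H_{ijk}$ takes a single value $\Psi(p^a,q^b,r^c)$ on all representatives $i,j,k$ of $p^a,q^b,r^c$, and
\[
\sum_{a,b,c\in\{\pm\}}abc\;\Psi(p^a,q^b,r^c)=\Delta\,\xi_p\xi_q\xi_r\qquad\text{for all }p,q,r.
\]
\end{lemma}

\begin{proof}
Choose $C$ so that $Cx_\pm$ and $Cy_\pm$ are integers in $\{2,\dots,C-1\}$. Put the representatives of $p^a$, $q^b$ and $r^c$ into groups $I^{a\xi_p}$, $J^{b\xi_q}$ and $K^{c\xi_r}$ respectively. Each of the six groups has at most $n/C$ objects. Partition $[n]$ into $C$ blocks of equal size, with $I^+$ in block $1$, $J^b$ in block $Cx_b$, $K^c$ in block $Cy_c$, and $I^-$ in block $C$. Build any tree on each block, and merge the blocks in order. Then $\Psi^H$ equals $\psi(x_b,y_c)$ on $I^+\times J^b\times K^c$ and $\psi(1,1)$ on $I^-\times J^b\times K^c$. After the substitution $(a,b,c)\mapsto(a\xi_p,b\xi_q,c\xi_r)$, the sum becomes $\xi_p\xi_q\xi_r\sum_{b,c}bc\,(\psi(x_b,y_c)-\psi(1,1))=\Delta\,\xi_p\xi_q\xi_r$.
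\end{proof}

For a matrix or a $3$-tensor $F$, let $\|F\|_*$ be the least $\nu$ such that $F=\nu\,\E[x\otimes y]$, or $F=\nu\,\E[x\otimes y\otimes z]$, for jointly distributed random vectors with entries in $[-1,1]$. This is a norm. Deleting or repeating rows or columns does not increase it.

\begin{lemma}\label{lem:decomp}
For every hierarchy $H$ on $[n]$, $\|\Psi^H\|_*=O(\log^3n)$.
\end{lemma}

\begin{proof}
\emph{Labelled trees.} We first claim that, for any labelling $g$ of the nodes by numbers in $[-1,1]$, the matrix $F_{ij}=g(i\vee j)$ has $\|F\|_*\le\nu(n):=1+2\log_{3/2}n$. This is clear for $n=1$. For $n\ge2$, walk down from the root, always to the larger child, until reaching a node $B$ with $|B|\le2n/3$. Then $|B|>n/3$. For $i\in B$ and $j\notin B$, the node $i\vee j$ depends only on $j$. So each of the two off-diagonal blocks of $F$ has norm at most $1$. The two diagonal blocks are matrices of the same kind, for the restrictions of $H$ to $B$ and to its complement. By induction they equal $\nu(2n/3)\,\E[x_1\otimes y_1]$ and $\nu(2n/3)\,\E[x_2\otimes y_2]$. With an independent uniform sign $\sigma$, the block-diagonal part is $\nu(2n/3)\,\E[(x_1,\sigma x_2)\otimes(y_1,\sigma y_2)]$. Hence $\|F\|_*\le2+\nu(2n/3)=\nu(n)$.

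\emph{Monotone matrices.} Apply the claim to the caterpillar of $v_1,w_1,v_2,w_2,\dots,w_n,v_{n+1}$. Label a node $1$ if its last leaf is some $w_b$, and $0$ otherwise. The label of $v_a\vee w_b$ is $\I_{a\le b}$, so this $(n+1)\times n$ matrix has norm $O(\log n)$. Now
\[
\psi(a/n,b/n)=-1+\int_{-1}^1\I_{\psi(a/n,b/n)>\tau}\,d\tau .
\]
By monotonicity, each integrand has the form $\I_{g_\tau(a)\le b}$ with $g_\tau(a)\in[n+1]$. So the matrix $(\psi(a/n,b/n))_{a,b\in[n]}$ has norm $\nu'=O(\log n)$.

\emph{Composition.} We can thus write $\Psi^H_{ijk}=\nu'\,\E[g(u_H(i,j))\,g'(u_H(i,k))]$ for random functions $g,g'$ bounded by $1$. Condition on $g$ and $g'$. Both factors are node labellings, so they equal $\nu(n)\E[x_iy_j]$ and $\nu(n)\E[x'_iz_k]$, where we draw $(x,y)$ and $(x',z)$ conditionally independently. Hence $\Psi^H_{ijk}=\nu'\nu(n)^2\,\E[(x_ix_i')\,y_j\,z_k]$.
\end{proof}

For a tensor $A$, let $\|A\|_1=\sum|A_{pqr}|$ and $\|A\|_\square=\max_\xi\sum A_{pqr}\xi_p\xi_q\xi_r$. Recall that $p,q,r$ range over disjoint sets, so this is a maximum over three separate sign vectors.

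\begin{proposition}\label{prop:cubic}
Suppose that $\psi$ has a witness. From an integer tensor $A\ne0$ one can construct, in time polynomial in $N$ and $\|A\|_1$, a set of $m$ queries $(i,j,k)$ with signs $\sigma_{ijk}$ such that
\[
\frac\Delta8\cdot\frac{\|A\|_\square}{\|A\|_1}\;\le\;\max_H\frac1m\sum\sigma_{ijk}\Psi^H_{ijk}\;\le\;O(\log^3n)\cdot\frac{\|A\|_\square}{\|A\|_1}.
\]
The signs sum to zero, and the $2m$ pairs $\{i,j\},\{i,k\}$ are all distinct.
\end{proposition}

\begin{proof}
Let $D=\|A\|_1^2$, take a prime $M$ between $8D\|A\|_1$ and twice that number, and let $\Omega$ be as in Lemma~\ref{lem:sampler}. Represent $p^a$ by $\{p^a\}\times\Omega$, and represent $q^b$ and $r^c$ by $\{q^b\}\times\F_M$ and $\{r^c\}\times\F_M$. Add objects that occur in no query until $n=CN|\Omega|$. For the triples $e=(p^a,q^b,r^c)$, choose pairwise disjoint sets $T_e\subseteq\F_M$ of size $D|A_{pqr}|$. For all $\omega\in\Omega$ and $t\in T_e$, include the query
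\[
\big((p^a,\omega),\,(q^b,\omega_1(t)),\,(r^c,\omega_2(t))\big)\quad\text{with sign}\quad abc\,\sgn(A_{pqr}).
\]
Then $m=8D|\Omega|\|A\|_1$, and the signs sum to zero. Two queries with the same first object use different values of $t$, so their other objects differ. A first object never occurs in another position. Hence all the pairs are distinct.

For an optimal $\xi$, the tree of Lemma~\ref{lem:plant} has $\sum\sigma_{ijk}\Psi^H_{ijk}=D|\Omega|\Delta\|A\|_\square$. This is the lower bound.

For the upper bound, let $x,y,z\in[-1,1]^n$, and let bars denote means over the representatives of a literal. By Lemma~\ref{lem:sampler},
\begin{align*}
\frac1{|\Omega|}\sum\sigma_{ijk}x_iy_jz_k
&\le D\sum_{p,q,r}A_{pqr}(\bar x_{p^+}-\bar x_{p^-})(\bar y_{q^+}-\bar y_{q^-})(\bar z_{r^+}-\bar z_{r^-})+2\sum_e\sqrt{|T_e|}\\
&\le8D\|A\|_\square+16\sqrt D\,\|A\|_1\;\le\;24D\|A\|_\square ,
\end{align*}
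since $\|A\|_\square\ge1$. Now average over the representation of $\Psi^H$ in Lemma~\ref{lem:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $P\ne0$ be as in Fact~\ref{f:lin}. It is a multilinear cubic form whose coefficients have absolute values summing to at most $1$. Choose $\lambda>0$ so that the largest coefficient of $\lambda P$ has absolute value $N^3$. Then $\max\lambda P\ge N^3$. Round the coefficients towards zero to obtain an integral form $P'$. There are at most $N^3/6$ coefficients, so $\max P'$ lies between $\frac56\lambda\max P$ and $\frac76\lambda\max P$.

Let $A_{pqr}$ be the coefficient of $x_px_qx_r$ in $P'$ for distinct $p,q,r$, and zero otherwise. Its trilinear form satisfies $A(x,x,x)=6P'(x)$. By polarisation with independent uniform signs,
\[
A(x,y,z)=\E\big[\sigma_1\sigma_2\sigma_3\,P'(\sigma_1x+\sigma_2y+\sigma_3z)\big].
\]
Since $P'$ is a multilinear cubic form, $|P'|\le27\max P'$ on $[-3,3]^N$. So $6\max P'\le\|A\|_\square\le27\max P'$. Also $\|A\|_1\le6\lambda$ and $\|A\|_1\le N^6$.

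Apply Proposition~\ref{prop:cubic} with $\psi=\phi$, using Lemma~\ref{lem:witness}. Let $\T$ contain $(i,j,k)$ for each positive query and $(i,k,j)$ for each negative one. By antisymmetry, $R_\phi(H,\T)=\sum\sigma_{ijk}\Psi^H_{ijk}$. No pair is compared twice. So $\T$ agrees with the similarity that is $1$ on the winning pairs and $0$ elsewhere.

We have $n=N^{O(1)}$. The revenue of any tree, multiplied by a known factor, is therefore a lower bound on $\max P$. If the tree is $\rho$-approximate, this bound is tight within $O(\rho\log^3N)$. The first part of Fact~\ref{f:lin}, applied with $\eta/2$, gives the first claim. If $\max P\ge\frac12$, then $\|A\|_\square/\|A\|_1\ge\frac5{12}$, so $\OPT\ge\gamma m$ with $\gamma=\Delta/20$. An algorithm with a polylogarithmic ratio on such instances would certify $\max P>(\log N)^{-c}$ for some constant $c$ whenever $\max P\ge\frac12$. The second part of Fact~\ref{f:lin} gives the second claim.
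\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rtc}]
The function $\psi(x,y)=\I_{x<y}$ has a witness with $\Delta=1$, namely any rationals $x_+<y_+<x_-<y_-$. In Proposition~\ref{prop:cubic}, replace a positive query by the triple $ij|k$, and a negative query by the two triples $ik|j$ and $jk|i$. The number of displayed triples minus one third of their total is $\sum\sigma_{ijk}(\Psi^H_{ijk}-\frac13)=\sum\sigma_{ijk}\Psi^H_{ijk}$. Conclude as above.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Here $\Psi^H$ is defined with $\psi=\phi$, so that $\bar R_\beta(H)=n^{-3}\langle\beta,\Psi^H\rangle$. We first treat a known tensor.

\begin{lemma}\label{lem:dense}
Fix a reward and $\epsilon\in(0,1)$. Given any $\beta\in[-1,1]^{n\times n\times n}$, one can maximise $\bar R_\beta$ up to an additive $O(\epsilon)$, in polynomial time and with high probability.
\end{lemma}

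\begin{proof}
Let $\delta\le\epsilon/8$ be a constant chosen below. A \emph{template} is a binary tree on $\kappa\le3\lceil1/\delta\rceil$ blocks, together with positive block sizes $n_1,\dots,n_\kappa\le2\delta n$ that sum to $n$. It is \emph{filled} by assigning objects to blocks according to these sizes and building any tree inside each block. At most a $6\delta$ fraction of the triples have two objects in one block. The reward of every other triple depends only on the template and the three blocks.

\emph{Some filled template is nearly optimal.} Let $H$ be optimal, and attach a stem above its root. Let $S$ contain every $\lceil\delta n\rceil$-th leaf from left to right, starting with the first. The paths from $S$ to the top of the stem form a skeleton, which its branch nodes cut into $2|S|-1$ segments. The leaves outside $S$ that hang from the interior of one segment form a block, if there are any. This block consists of at most two intervals that avoid $S$, so it has at most $2\delta n$ leaves. Each leaf of $S$ is a block by itself. Replace the subtrees hanging from each segment by a single subtree on the same leaves. The result $H'$ is a filled template.

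For $i,j$ in different blocks, $i\vee j$ is the same branch node in both trees, or lies inside the same segment in both. So $|u_H(i,j)-u_{H'}(i,j)|\le2\delta$. On three objects in different blocks, the two trees display the same triple.

For fixed $i$, at most $\epsilon n$ objects $j$ have $u_H(i,j)\le\epsilon$. For fixed $i,j$, at most $\epsilon n$ objects $k$ have $0<u_H(i,k)-u_H(i,j)\le\epsilon$. Discard the triples of these two kinds, the same with $j,k$ exchanged, and those with two objects in one block. They form a fraction at most $4\epsilon+6\delta$. If a remaining triple has $u_H(i,j)=u_H(i,k)$, then both trees display $jk|i$ and both rewards are zero. Otherwise the arguments of $\phi$ move by at most $2\delta$ within the compact set $\{x,y\ge\epsilon/2,\ |x-y|\ge\epsilon/2\}$. By uniform continuity, we can choose $\delta$ so that the reward changes by at most $\epsilon$. Thus $\bar R_\beta(H')\ge\bar R_\beta(H)-O(\epsilon)$.

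\emph{Filling a template.} There are polynomially many templates. For each, let $\Phi$ be the reward as a function of three block labels, with value zero if two labels coincide. Consider, for $\sigma\in[\kappa]^n$,
\[
n^{-3}\sum_{i,j,k}\beta_{ijk}\Phi(\sigma_i,\sigma_j,\sigma_k)-\frac{\kappa}{\epsilon^2}\sum_{b\le\kappa}\Big(\frac1n\sum_i\Big(\I_{\sigma_i=b}-\frac{n_b}n\Big)\Big)^2 .
\]
After expanding the squares, Fact~\ref{f:dense} maximises this function up to $\epsilon$. A labelling with the correct sizes has no penalty and has value at least $-1$. So the labelling found has penalty at most $3$. By Cauchy--Schwarz, moving $O(\epsilon n)$ objects corrects its sizes, and this changes the first term by $O(\epsilon)$. Return the best filled template.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
\emph{Upper bounds.} Let $\K$ be a centrally symmetric convex set over which linear functions can be maximised in polynomial time, and suppose that $\Psi^H\in\lambda\K$ for all $H$. Put $|X|_\K=n^{-3}\max_{Z\in\K}\langle X,Z\rangle$. Let $\hat\beta_{ijk}$ be $n^3/m$ times the sum of the answers to the query $(i,j,k)$, so that $\E\hat\beta=\beta$. By symmetrisation, $\E|\hat\beta-\beta|_\K\le2\Rad_m(\K)$.

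Use convex programming to find $\tilde\beta$ with entries in $[-1,1]$ that minimises $|\hat\beta-\tilde\beta|_\K$ up to an additive $1/n$. As $\beta$ is feasible, $|\tilde\beta-\beta|_\K\le2|\hat\beta-\beta|_\K+1/n$. By Markov's inequality, with probability at least $\frac34$,
\[
\max_H|\bar R_{\tilde\beta}(H)-\bar R_\beta(H)|\le\lambda\big(16\,\Rad_m(\K)+1/n\big).
\]
If the right side is at most $\epsilon$, then Lemma~\ref{lem:dense} applied to $\tilde\beta$ gives an $O(\epsilon)$-learner, and we rescale $\epsilon$.

For an arbitrary reward, take $\K$ from Fact~\ref{f:bm}. Lemma~\ref{lem:decomp} gives $\lambda=O(\log^3n)$, so $m=n^{3/2}(\log n)^{O(1)}/\epsilon^2$ suffices.

For an additive reward, let $\K$ consist of the tensors $Z_{ijk}=G_{ij}-G_{ik}$, where $G_{ij}=\langle v_i,w_j\rangle$ for vectors of length at most $1$. This set is given by a semidefinite program. As in \eqref{eq:levels}, the matrix $G_{ij}=f(1)-f(u_H(i,j))$ is a non-negative combination of partition matrices. It is therefore positive semidefinite with diagonal at most $1$, and we can take $\lambda=1$. By Grothendieck's inequality, $\Rad_m(\K)$ is at most a constant times the Rademacher average of the at most $4^n$ rank-one sign matrices. That average is $O(\sqrt{n/m})$, so $m=O(n/\epsilon^2)$ suffices.

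\emph{Lower bound.} Let $\phi$ be non-additive, take $\Delta$ and $C$ from Lemmas~\ref{lem:witness} and~\ref{lem:plant}, and put $\epsilon=\Delta/(2C^3)$. Suppose that a polynomial-time $\epsilon$-learner uses $n^{3/2-\eta}$ queries, where we may assume $\eta<\frac12$. Take $(3N)^{3/2-\eta/2}$ samples of noisy 3XOR on $3N$ variables. Keep those in which $p,q,r$ lie in the first, second and last third respectively. Let $n=CN$, with one object for each literal, and let $I,J,K$ be the sets of literals of the three thirds.

To simulate a query, draw a uniform element of $[n]^3$.
\begin{itemize}
\item If it lies in $I\times J\times K$, take the next kept sample $(p,q,r,y)$ and uniform signs $a,b,c$. Present $(p^a,q^b,r^c)$ instead, with answer $abc\,y$.
\item If it lies in $I\times K\times J$, do the same, but present $(p^a,r^c,q^b)$ with answer $-abc\,y$.
\item Otherwise, present it with a uniform answer.
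\end{itemize}
The queries are independent and uniform, and with high probability the samples do not run out.

In the null case $\beta=0$, so $\bar R_\beta$ vanishes on all trees. In the planted case $\beta_{p^aq^br^c}=\frac12abc\,\xi_p\xi_q\xi_r$. The tree of Lemma~\ref{lem:plant} then has $\bar R_\beta=2\cdot\frac12\Delta N^3/n^3=2\epsilon$. So with probability at least $\frac23$, the learner's tree has $\bar R_\beta\ge\epsilon$. Another $n$ simulated queries estimate this value up to $o(1)$ with high probability. This distinguishes the two cases, contrary to the hypothesis.
\end{proof}

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

The reward $y-x$ is consistent by \citet[Proposition 2]{mpg}. Conversely, let $\phi(x,y)=f(y)-f(x)$ be regular and consistent. If $\phi$ is analytic on $\{0<x<y<1\}$, then $f$ is analytic on $(0,1)$. If $\phi$ is scale-free, normalise $f(0+)=0$. Taking $y=1$ and $x\to0$ gives $f(\lambda)=f(1)\lambda^\alpha$, so $f$ is again analytic on $(0,1)$.

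Write $F(t)=f(t/n)$ and $w(t)=2n+2-3t$. By \eqref{eq:s0},
\[
R_\phi(H,\T_0)=-\sum_{i<j}w(|H_0(i\vee j)|)\,F(|H(i\vee j)|).
\]
Let $H_0$ contain a subtree $((A,B),v)$, where $v$ is a leaf, $|A|=a$, $|B|=b$ and $t=a+b+1$. Obtain $H$ by replacing this subtree with $((A,v),B)$. Only the pairs in $A\times B$ and $A\times\{v\}$ change their contribution. Consistency gives
\[
0\le R_\phi(H_0,\T_0)-R_\phi(H,\T_0)=ab\,w(t-1)\big(F(t)-F(t-1)\big)-a\,w(t)\big(F(t)-F(t-b)\big).
\]
Fix $0<z<\theta<1$, and take $t=\lfloor\theta n\rfloor$ and $t-b=\lfloor zn\rfloor$. Divide by $ab$ and let $n\to\infty$. We obtain
\[
(2-3\theta)\Big(f'(\theta)-\frac{f(\theta)-f(z)}{\theta-z}\Big)\ge0 .
\]
For fixed $z<\frac23$, the second factor is continuous in $\theta$, and the first changes sign at $\theta=\frac23$. So the second factor vanishes there. This means $f(z)=f(\frac23)+f'(\frac23)(z-\frac23)$ for all $z<\frac23$. By analyticity and continuity, $f$ is affine on $(0,1]$. Its slope is positive because $\phi$ is a reward. The remaining statements follow from Theorems~\ref{thm:main} and~\ref{thm:learn}. \qed

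\section{Proof of Theorem~\ref{thm:al}}\label{app:al}

Let $H$ be the output of AddS3-AL. Since $s([n])=0$, we have $Trev(H,\T)=\sum_{i<j}s_{ij}(n-|H(i\vee j)|)=\sum_{ij|k}s_{ij}$, where the last sum is over the displayed triples. Also $\sum_{ij|k}(s_{ij}+s_{ik}+s_{jk})=0$. Following \citet{mw}, group the triples by the merge that joins $i$ and $j$. With $\bar s_{AB}$ the average similarity between $A$ and $B$, this gives
\begin{equation}\label{eq:al}
3\,Trev(H,\T)=\sum_{\text{merges }\{A,B\}}\ \sum_C|A||B||C|\,\big((\bar s_{AB}-\bar s_{AC})+(\bar s_{AB}-\bar s_{BC})\big),
\end{equation}
where $C$ ranges over the other clusters present at that merge. Each difference is non-negative.

\emph{The guarantee.} Let $\tau_i$ be the value $\bar s_{AB}$ at the first merge involving $i$. Merge values do not increase over time. Suppose that $i$ is first merged no later than $j$. Then $s_{ij}\le\tau_i=\max(\tau_i,\tau_j)$. Either $\{i\}$ is merged with $\{j\}$ and $\tau_i-s_{ij}=0$, or $\tau_i-s_{ij}$ is the difference in \eqref{eq:al} with $A=\{i\}$ and $C=\{j\}$. Different pairs use different terms, so
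\[
3\,Trev(H,\T)\ge\sum_{i<j}\big(\max(\tau_i,\tau_j)-s_{ij}\big)=\sum_{i<j}\max(\tau_i,\tau_j)=:\Sigma .
\]
When $i$ is first merged, its average similarity to every other cluster is at most $\tau_i$. So $\sum_js_{ij}\le(n-1)\tau_i$, and hence $\sum_i\tau_i\ge0$. Suppose that $p$ of the $\tau_i$ are positive, with sum $T$. The others then sum to at least $-T$. Bound the maximum from below by the mean for pairs within each of these two classes. If $p<n$, we get
\[
\Sigma\ge\Big(\frac{p-1}2+(n-p)-\frac{n-p-1}2\Big)T=\frac n2\,T .
\]
If $p=n$, we get $\Sigma\ge\frac{n-1}2T$. In both cases $\sum_{i<j}\max(s_{ij},0)\le(n-1)T\le2\Sigma\le6\,Trev(H,\T)$. No tree has revenue above $n\sum_{i<j}\max(s_{ij},0)$, which proves the guarantee.

\emph{Tightness.} Let $n=2h$. Split the objects into two halves and fix a perfect matching between them. Let the underlying similarity be $2$ on matched pairs, $1$ within a half, and $0$ otherwise. Let $\T$ contain all its strict comparisons. The AddS3 similarities of the three kinds of pairs are $4h-4$, $2h-4$ and $-2h$.

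A matched pair has average similarity $-2$ to any other object. So AddS3-AL merges the $h$ matched pairs first, and afterwards all averages equal $-2$. Only the first $h$ merges contribute to \eqref{eq:al}, and the revenue is $\frac23h(n-2)(4h-2)=O(n^3)$. The cut $x$ between the two halves has $Q_s(x)=4\binom h2(2h-4)=\Omega(n^3)$. By Lemma~\ref{lem:equiv} with $\phi(x,y)=y-x$, the optimal triplet revenue is $\Omega(n^4)$. \qed

\end{document}
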